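\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathcal G}
\newcommand{\T}{\mathsf T}
\newcommand{\Ot}{\widetilde O}
\newcommand{\ba}{\mathbf a}
\newcommand{\one}{\mathbf 1}

\title{Error Bars and Likelihoods of Additive Gaussian Processes:\\
A Quadratic Barrier on Random Latin Hypercubes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a one-dimensional Gaussian process (GP) with a half-integer Mat\'ern kernel, the posterior mean, all posterior variances and the likelihood take nearly linear time. Back-fitting and Kernel Multigrid aim to keep this speed for additive GPs. We show that the three tasks separate as soon as there are two components. The mean takes nearly linear time on every design. In contrast, suppose the variances or the likelihood can be computed to every inverse-polynomial accuracy in time $O(n^{2-\delta})$, even just on almost every Latin hypercube design. Then directed cycles of every fixed length can be detected in every graph with $m$ edges in time $O(m^{2-\delta'})$, contrary to the $k$-Cycle Hypothesis. This holds in every fixed dimension $D\ge2$, for every half-integer smoothness, with noise variance of order one. A matching $\Ot(n^2)$ algorithm is given. Without any hypothesis, we also prove that the two tasks on arbitrary designs are subquadratically equivalent to counting cycles in sparse graphs. The proof builds approximate Kernel Packets from rearrangements that preserve the law of a random design.
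\end{abstract}

\section{Introduction}

An additive Gaussian process (GP) models a function of $D$ covariates as a sum of $D$ independent one-dimensional GPs. Three quantities are needed to use it. The posterior means of the components describe the effect of each covariate. Their posterior variances put error bars on these effects. The marginal likelihood selects the hyperparameters.

For a single component with a half-integer Mat\'ern kernel, all three cost $O(n)$ operations once the $n$ inputs are sorted. Much of the appeal of additive GPs is the hope that this speed survives summation. Zou and Ding (2024) studied it on random Latin hypercube designs (LHDs). They showed that Back-fitting is slow there, and they accelerated it by a correction on inducing points, called Kernel Multigrid. Such methods solve one linear system at a time. One system yields all the means, but only one variance and no determinant. So it remains to ask whether the error bars and the likelihood can be computed about as fast as the mean.

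We show that they cannot, unless a standard conjecture on sparse graphs fails. No artificial design is needed for this conclusion. It holds for uniformly random LHDs with two components, fixed kernels and noise variance between $1/2$ and $1$. The conjecture concerns worst-case graphs, so the proof is a reduction from the worst case to the average case.

Our results give the following picture, where $\Ot$ hides powers of $\log n$.
\begin{center}
\begin{tabular}{llll}
\hline
Task & $D=1$ & $D\ge2$, every design & $D\ge2$, random LHD\\
\hline
All means & $\Ot(n)$ & $\Ot(n)$ & $\Ot(n)$\\
All variances & $\Ot(n)$ & $\Ot(n^2)$ & no exponent below $2$\\
Likelihood & $\Ot(n)$ & $\Ot(n^2)$ & no exponent below $2$\\
\hline
\end{tabular}
\end{center}
The lower bounds are Theorem~\ref{thm:main} and assume the $k$-Cycle Hypothesis. The upper bounds are Theorem~\ref{thm:alg}. Some assumption about cycles is necessary: by Theorem~\ref{thm:equiv}, subquadratic algorithms for all designs exist if and only if subquadratic algorithms for counting cycles exist.

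The lower bounds concern methods that can reach error $n^{-c}$ for every $c$. These include exact methods and iterative methods whose cost is polynomial in $\log(1/\varepsilon)$. They do not exclude Monte Carlo estimates of modest accuracy.

\subsection{Literature Review}

Linear-time inference in one dimension uses state-space models (Hartikainen and S\"arkk\"a, 2010) or Kernel Packets (KPs), which are compactly supported combinations of kernel translates (Chen et al., 2022). Back-fitting (Buja et al., 1989) lifts one-dimensional smoothers to additive models, and Gilboa et al.\ (2013) applied it to GPs. Hastie and Tibshirani (2000) obtained error bars by simulation. Zou et al.\ (2023) named the fast computation of variances and likelihoods of additive Mat\'ern GPs as an open problem, and proposed algorithms with stated cost $O(n\log n)$. Under the $k$-Cycle Hypothesis, no such bound can hold at high accuracy for the likelihood or for all $n$ variances. Fast exact products with Mat\'ern matrices are studied by Langren\'e et al.\ (2025). Our linear solver is the randomized coordinate descent of Leventhal and Lewis (2010). Pairing such a method with a logarithmic-time data structure follows Kelner et al.\ (2013).

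The conditional lower bounds for kernel methods of Backurs et al.\ (2017) and Alman et al.\ (2020) use worst-case points whose dimension grows with $n$. Two works are closer to ours. Musco et al.\ (2018) reduced triangle detection to log-determinants of general matrices, and we borrow their idea of reading a trace of a power from a spectral sum. Dudek and Gawrychowski (2020) proved that counting $4$-patterns in a permutation is equivalent to counting $4$-cycles in a sparse graph. Both reductions choose the input freely. Here the matrix must come from a fixed kernel on a uniformly random design.

Worst-case to average-case reductions for polynomial-time problems often work over finite fields (Ball et al., 2017; Boix-Adser\`a et al., 2019). Ours instead combines the sign sequence of Prouhet (1851) with routing by random walks in expanders, in the spirit of Broder et al.\ (1994).

Section~\ref{sec:pre} defines the tasks and the cycle problems. Section~\ref{sec:lower} presents the lower bound, and Section~\ref{sec:alg} the algorithms and the equivalence. Section~\ref{sec:conc} lists open questions. The proofs are in the appendices.

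\section{Preliminaries}\label{sec:pre}

We count operations on real numbers. Arithmetic, comparisons, $\exp$, $\log$, square roots and drawing a random index have unit cost. Constants may depend on $D$, on the kernels and on any parameter called fixed.

\subsection{Additive GPs}

Fix integers $D\ge2$ and $s\ge1$. Let $\G_1,\dots,\G_D$ be independent centered GPs with Mat\'ern kernels $k_1,\dots,k_D$ of smoothness $s-1/2$. Their variances and length scales are arbitrary positive constants. Thus $k_d(x)=f_d(|x|)$, where $f_d(x)=p_d(x)e^{-\omega_dx}$ and $p_d$ is a polynomial of degree $s-1$. The kernel has $2s-2$ continuous derivatives, and the next derivative jumps at $0$. Hence
\begin{equation}\label{eq:kink}
f_d(u)-f_d(-u)=c_du^{2s-1}+O(u^{2s+1}),\qquad c_d\ne0 .
\end{equation}

A design is an array $X=(x_{i,d})\in[0,1]^{n\times D}$. In a \emph{random LHD}, the columns are independent uniform permutations of $1/n,2/n,\dots,1$. We observe $Y_i=\sum_d\G_d(x_{i,d})+\xi_i$, with independent Gaussian noise of variance $1/\lambda$. The number $\lambda\in[1,2]$ is part of the input, as it is when the noise level is being estimated.

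Put $K_d=[k_d(x_{i,d}-x_{j,d})]_{i,j}$ and $K=\sum_dK_d$. The posterior mean of $\G_d$ on the design is $\lambda K_d(I+\lambda K)^{-1}Y$. Define
\[
V_d=K_d-\lambda K_d(I+\lambda K)^{-1}K_d,\qquad L=\log\det(I+\lambda K).
\]
Then $V_d$ is the posterior covariance of $\G_d$ on the design. The log-likelihood equals $-L/2$ plus terms obtained from one linear solve. The task $\mathrm{lik}$ is to compute $L$. The task $\mathrm{var}$ is to compute the diagonal of $V_1$.

For either task $T$, let $e_T$ be the infimum of all $a\ge1$ with the following property. For every fixed $c$, some randomized algorithm with running time $O(n^a)$ attains entrywise error $n^{-c}$ with probability at least $2/3$ on every input. Define $e_T^{\rm LHD}$ in the same way, but require only that, for each fixed $\lambda$, the algorithm succeed with probability $1-o(1)$ on a random LHD. Taking medians of repeated runs shows that $e_T^{\rm LHD}\le e_T$.

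\subsection{Inducing Points}

The state $(\G_d,\G_d',\dots,\G_d^{(s-1)})$ is a Markov process (Hartikainen and S\"arkk\"a, 2010). Given finite sets $U_d\subset[0,1]$, let $B_d$ be the covariance of $\G_d$ on the design, conditional on its states at the points of $U_d$. Put $B=\sum_dB_d$. Define $L^U$ and $V_d^U$ like $L$ and $V_d$, with $B_d,B$ in place of $K_d,K$. This familiar splitting into a low-rank part and a local part (see Katzfuss, 2017) has the following properties.

\begin{lemma}\label{lem:struct}
Let $|U_d|=O(n)$, where $U_d$ may be empty.
\begin{enumerate}
\item[(a)] In time $O(n\log n)$ we can write $B_d=E_dF_d$, where every row of $E_d$ and every column of $F_d$ has $O(\log n)$ nonzero entries, each of size $O(1)$.
\item[(b)] Adding one point to $U_d$ decreases $B_d$ by $GG^\T$. The matrix $G\in\R^{n\times s}$ has entries of size $O(1)$ and is computable in time $O(n\log n)$.
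\item[(c)] For each integer $M\in[1,n]$ we can choose $U_d$ of size $O(M)$ so that every row of $B_d$ has $O(n/M)$ nonzero entries, each of size $O(1/M)$. With this choice for all $d$, $\|B\|=O(n/M^2)$.
\end{enumerate}
\end{lemma}

Since $0\preceq B_d\preceq B$, for $\|B\|\le1/4$ and fixed $J$ we have
\begin{equation}\label{eq:series}
\begin{aligned}
L^U&=-\sum_{j=1}^J\frac{(-\lambda)^j}{j}\tr B^j+O(n\|B\|^{J+1}),\\
V_d^U&=B_d+\sum_{j=1}^J(-\lambda)^jB_dB^{j-1}B_d+O(\|B\|^{J+2}).
\end{aligned}
\end{equation}

\subsection{Cycles in Sparse Graphs}

For $q\ge3$, a \emph{$q$-layered graph} is a simple graph whose vertices are divided into layers $0,\dots,q-1$, with edges only between layers that are consecutive modulo $q$. Its size $m$ is the number of vertices plus the number of edges. A \emph{layered cycle} is a cycle with exactly one vertex in each layer. We consider three problems:
\begin{enumerate}
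\item decide whether a layered cycle exists;
\item count the layered cycles;
\item count the layered cycles through each vertex of layer $0$.
\end{enumerate}
Let $\alpha_\exists$, $\alpha_\#$ and $\alpha_{\rm loc}$ be the respective infima of those $a\ge1$ for which the problem has a randomized $O(m^a)$ algorithm for every fixed $q$. Counting paths from each starting vertex gives $\alpha_\exists\le\alpha_\#\le\alpha_{\rm loc}\le2$.

\begin{hypothesis}[$k$-Cycle Hypothesis; Ancona et al., 2019]\label{hyp}
$\alpha_\exists=2$.
\end{hypothesis}

The hypothesis is usually stated for directed cycles of fixed length. Color coding (Alon et al., 1995) reduces that problem to the layered one. The exponents of the classical algorithms tend to $2$ with the cycle length, even with fast matrix multiplication (Alon et al., 1997; Dalirrooyfard et al., 2019). We assume the hypothesis in our model of computation, and only where we say so.

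\section{Lower Bound on Random Latin Hypercubes}\label{sec:lower}

\subsection{Proof Overview}

The reduction has three steps. First, the likelihood at a few noise levels determines $\tr K^q$. The series of $L$ in $\lambda$ diverges, because $\|K\|$ has order $n$. We repair this by conditioning on slightly more than $\sqrt n$ inducing points.

Second, we cut the first two axes into short intervals. Each data point joins an interval on one axis to an interval on the other, so the design defines a graph. We rearrange points inside selected intervals and take an alternating sum of the resulting traces. This cancels every term that depends smoothly on one of the rearrangements. A Mat\'ern kernel is singular only where two coordinates meet, and the surviving terms turn out to be cycles in the graph. Each rearranged design is again a random LHD.

Third, the graph of a random design is an expander. We locate in it a subdivided copy of almost all of the worst-case input graph, and we select exactly the intervals of this copy.

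\begin{theorem}\label{thm:main}
For $T\in\{\mathrm{lik},\mathrm{var}\}$,
\[
\alpha_\exists\le\max\{e_T^{\rm LHD},\,3/2\}.
\]
Consequently, under Hypothesis~\ref{hyp}, for every $\delta>0$ there is a $c$ with the following property. No algorithm running in time $O(n^{2-\delta})$ computes $L$, or the diagonal of $V_1$, to accuracy $n^{-c}$ with probability $1-o(1)$ on a random LHD for every $\lambda\in[1,2]$.
\end{theorem}

\subsection{From Inference to Moments}

\begin{proposition}\label{prop:moment}
Fix $q$, $c$ and $\gamma>0$. There is a finite set $\Lambda\subset[1,2]$ with the following property. Let a design be given, with inducing sets of total size $M$, where $1\le M=O(n)$ and $\|B\|=O(n^{-\gamma})$.

From the values of $L$ for $\lambda\in\Lambda$, each known to accuracy $n^{-c}$, we can compute $\tr K^q$ to accuracy $O(n^{-c})$. From the diagonals of $V_1$ we can likewise compute the diagonal of $K_1K^{q-1}K_1$. The computation takes time $\Ot(Mn)$ and succeeds with probability $1-o(1)$.
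\end{proposition}

\subsection{Kernel Packets from Rearrangements}

For $t\in[0,1)$ and $a\in\{0,1\}^r$, let $t\oplus a$ be the number obtained by flipping the $b$-th binary digit of $t$ whenever $a_b=1$. Dyadic rationals have their terminating expansions. If $t_b$ denotes the $b$-th digit, then
\begin{equation}\label{eq:affine}
t\oplus a=t+\sum_{b=1}^ra_b(1-2t_b)2^{-b},
\end{equation}
which is affine in $a$. Write $|a|=\sum_ba_b$. For a small width $\eta>0$ define
\[
\psi_d(t,t')=\sum_{a\in\{0,1\}^r}(-1)^{|a|}\,k_d\bigl(\eta((t\oplus a)-t')\bigr).
\]
This is an approximate KP: a combination of kernel translates in which the smooth part cancels to order $\eta^r$. Its coefficients are the Prouhet--Thue--Morse signs.

\begin{lemma}\label{lem:packet}
Fix $r\ge2s$. We have $\psi_d(t\oplus a,t')=(-1)^{|a|}\psi_d(t,t')$. If the fractional part of $2^rt$ is at most $1/4$ and $2^rt'\in[1/2,3/4]$, then $|\psi_d(t,t')|=\Omega(\eta^{2s-1})$ as $\eta\to0$.
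\end{lemma}

Fix an even $q\ge4$ and put
\[
r=(2s+3)(q+1),\qquad t^*=2^{-r-1}.
\]
A \emph{slot system} for a design consists of the following data.
\begin{itemize}
\item There are $O(n)$ half-open intervals of length $\eta$, called \emph{slots}, on axes $1$ and $2$. Slots on the same axis are disjoint.
\item Each slot has a layer $j\in\{0,\dots,q-1\}$. It lies on axis $d(j)$, where $d(j)=1$ for even $j$ and $d(j)=2$ for odd $j$.
\item An entry $x_{i,d}$ in a slot on axis $d$ has an \emph{offset}, its distance from the left end divided by $\eta$. It may also be given a \emph{type}, $0$ or $1$.
\end{itemize}
The \emph{slot graph} has the slots as vertices. It has one edge for each data point whose first two entries both lie in slots. We require that these entries be typed, and that the slot graph be simple and $q$-layered.

For $j<q$, \emph{class} $j$ is the set of entries of type $0$ in layer $j$. Class $q$ is the set of entries of type $1$ in layer $0$. For $\ba=(a^0,\dots,a^q)\in(\{0,1\}^r)^{q+1}$, let $X(\ba)$ be the design in which every offset $t$ of class $j$ becomes $t\oplus a^j$. Let $K(\ba)$ be its kernel matrix.

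The \emph{probe} $x_v^*$ of a slot $v$ in layer $0$ is the location with offset $t^*$. It does not move. Put $z_v(\ba)=[k_1(x_v^*-x_{i,1}(\ba))]_i$ and
\[
\Sigma=\sum_{\ba:\,a^q=0}(-1)^{|\ba|}\tr K(\ba)^q,\qquad
\Sigma_v=\sum_{\ba}(-1)^{|\ba|}z_v(\ba)^\T K(\ba)^{q-1}z_v(\ba).
\]
Both sums have a constant number of terms. If $x_v^*$ occurs in the first column of $X(\ba)$, the quadratic form in $\Sigma_v$ is a diagonal entry of $K_1K^{q-1}K_1$ for that design.

A layered cycle $C$ of the slot graph has two entries in each of its slots. If these have equal types in some slot, put $w(C)=w^*(C)=0$. Otherwise let $\tau_j$ and $\tau_j'$ be the offsets of its entries of types $0$ and $1$ in layer $j$, and put
\[
w(C)=\prod_{j=0}^{q-1}\psi_{d(j)}(\tau_j,\tau_j'),\qquad
w^*(C)=\psi_1(\tau_0,t^*)\,\psi_1(\tau_0',t^*)\prod_{j=1}^{q-1}\psi_{d(j)}(\tau_j,\tau_j').
\]

\begin{proposition}[Filtering Property]\label{prop:filter}
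If $\eta\le n^{-1/2}$, then, with $C$ ranging over layered cycles and $v$ over layer $0$,
\[
\Bigl|\Sigma-2q\sum_Cw(C)\Bigr|+\sum_v\Bigl|\Sigma_v-2\sum_{C\ni v}w^*(C)\Bigr|=O\bigl(\eta^{2s(q+1)}\bigr).
\]
\end{proposition}

A cycle whose factors all satisfy Lemma~\ref{lem:packet} has weight $\Omega(\eta^{(2s-1)(q+1)})$ in absolute value. This is much larger than the error.

\subsection{A Worst-case Graph inside a Random Design}

Fix an integer $\rho\ge1$. Given $m$, let $\Delta$ be the power of two in $[m^{4/\rho},2m^{4/\rho})$, and put
\begin{equation}\label{eq:param}
N=m\Delta^2,\qquad n=N\Delta=O(m^{1+12/\rho}).
\end{equation}
Draw a random LHD with $n$ points. Divide each of the first two axes into $N$ \emph{blocks} of $\Delta$ consecutive grid values. Let $\Gamma$ be the $\Delta$-regular bipartite multigraph on the blocks that has one edge for each data point.

\begin{proposition}[Embedding Property]\label{prop:embed}
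There is an odd integer $\ell=\ell(\rho)$ with the following property. Let $H$ be a layered graph with an even number of layers, size $O(m)$ and maximum degree $O(m^{1/\rho})$. From $H$ and $\Gamma$ alone, a randomized algorithm finds in time $\Ot(n^{3/2})$
\begin{itemize}
\item a subgraph $H'$ of $H$, and
\item an induced subgraph of $\Gamma$ that is a copy of $H'$ with every edge replaced by a path of $\ell$ edges, the even layers of $H'$ lying on axis $1$.
\end{itemize}
Each edge of $H$ belongs to $H'$ with probability $1-o(1)$, uniformly in the edge.
\end{proposition}

\section{Matching Algorithms}\label{sec:alg}

\subsection{Coarse Correction}

Kernel Multigrid uses inducing points to correct a solution vector. We use them to correct a determinant and a covariance matrix. The linear systems themselves are solved by updating one observation at a time.

\begin{lemma}\label{lem:solve}
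For any inducing sets of size $O(n)$, any $y\in\R^n$ and any $\varepsilon\in(0,1/2)$, we can compute $(I+\lambda B)^{-1}y$ with error at most $\varepsilon\|y\|$. This takes time $O(n\log n\log(1/\varepsilon))$ and succeeds with probability at least $1-\varepsilon$.
\end{lemma}

Start with empty inducing sets and add the points one at a time. When a point is added to $U_e$, perform the following steps.
\begin{enumerate}
\item Compute $G$ from Lemma~\ref{lem:struct}(b). Let $B_d'$ and $B'$ be the new conditional covariances.
\item Solve for $W=(I+\lambda B')^{-1}G$.
\item Form $S=I_s+\lambda G^\T W$ and $R_d=1_{\{d=e\}}G-\lambda B_d'W$.
\item Add $\log\det S$ to a running total for $L-L^U$. Add the diagonal of $R_dS^{-1}R_d^\T$ to a running total for the diagonal of $V_d-V_d^U$.
\end{enumerate}

\begin{proposition}\label{prop:coarse}
Let the inducing sets have total size $M$, where $1\le M=O(n)$. The procedure computes $L-L^U$ and the diagonals of all $V_d-V_d^U$ to accuracy $\varepsilon$, with probability at least $1-\varepsilon$, in time $\Ot(Mn\log(1/\varepsilon))$. For fixed $q$, the diagonals of $K^q-B^q$ and $K_1K^{q-1}K_1-B_1B^{q-1}B_1$ can be computed exactly in time $\Ot(Mn)$.
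\end{proposition}

\subsection{Complexity Analysis}

\begin{theorem}\label{thm:alg}
On every design, the following can be computed with probability $1-o(1)$:
\begin{enumerate}
\item[(a)] the posterior means of all components, to accuracy $\varepsilon\|Y\|$, in time $O(n\log n\log(n/\varepsilon))$;
\item[(b)] $L$ and the diagonals of all $V_d$, to accuracy $\varepsilon$, in time $\Ot(n^2\log(1/\varepsilon))$;
\item[(c)] the same quantities, to accuracy $n^{-c}$ for a fixed integer $c\ge1$, in time $\Ot(n^{2-1/(2c+4)})$.
\end{enumerate}
\end{theorem}

Under Hypothesis~\ref{hyp}, Theorems~\ref{thm:main} and~\ref{thm:alg} give
\[
e_{\rm lik}^{\rm LHD}=e_{\rm lik}=e_{\rm var}^{\rm LHD}=e_{\rm var}=2.
\]
Part (c) shows that the accuracy exponent $c$ in Theorem~\ref{thm:main} must grow as $\delta\to0$. The next result needs no hypothesis.

\begin{theorem}\label{thm:equiv}
We have
\[
\alpha_\#\le e_{\rm lik}\le\max\{\alpha_\#,3/2\},\qquad
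\alpha_{\rm loc}\le e_{\rm var}\le\max\{\alpha_{\rm loc},3/2\}.
\]
In particular, $e_{\rm lik}<2$ if and only if $\alpha_\#<2$, and $e_{\rm var}<2$ if and only if $\alpha_{\rm loc}<2$.
\end{theorem}

\begin{remark}
Nearly linear time on all designs is excluded under other assumptions too. If $e_{\rm lik}=1$, triangles can be counted in time $m^{1+o(1)}$. If $e_{\rm var}=1$, two $N\times N$ matrices with entries in $\{0,1\}$ can be multiplied in time $N^{2+o(1)}$. For the second claim, place the two matrices between layers $1,2$ and layers $2,3$. Join each pair $(i,j)$ in layer $0$ to $i$ in layer $1$ and to $j$ in layer $3$.
\end{remark}

\section{Conclusions and Discussion}\label{sec:conc}

Additive structure preserves the one-dimensional cost of the posterior mean. Under the $k$-Cycle Hypothesis, it does not preserve the cost of accurate error bars or likelihoods. Their exponent jumps from $1$ to $2$ when a second component is added, and choosing the design at random does not lower it.

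Three questions remain. First, our reduction to random designs detects cycles but does not count them. A counting version would show, with no hypothesis, that a subquadratic algorithm for random LHDs gives one for all designs. Second, we have not determined the best exponent at a given accuracy $n^{-c}$. The values of $c$ in our lower bound are large, and Theorem~\ref{thm:alg}(c) is not optimized. Third, tensor-product Mat\'ern kernels are also singular wherever two points share a coordinate. It would be useful to know whether the same barrier applies to them on random LHDs.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item J. Alman, T. Chu, A. Schild and Z. Song. Algorithms and hardness for linear algebra on geometric graphs. \emph{FOCS}, 2020.
\item N. Alon, R. Yuster and U. Zwick. Color-coding. \emph{J. ACM} 42, 1995.
\item N. Alon, R. Yuster and U. Zwick. Finding and counting given length cycles. \emph{Algorithmica} 17, 1997.
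\item B. Ancona, M. Henzinger, L. Roditty, V. Vassilevska Williams and N. Wein. Algorithms and hardness for diameter in dynamic graphs. \emph{ICALP}, 2019.
\item A. Backurs, P. Indyk and L. Schmidt. On the fine-grained complexity of empirical risk minimization: kernel methods and neural networks. \emph{NeurIPS}, 2017.
\item M. Ball, A. Rosen, M. Sabin and P. N. Vasudevan. Average-case fine-grained hardness. \emph{STOC}, 2017.
\item E. Boix-Adser\`a, M. Brennan and G. Bresler. The average-case complexity of counting cliques in Erd\H os--R\'enyi hypergraphs. \emph{FOCS}, 2019.
\item A. Broder, A. Frieze and E. Upfal. Existence and construction of edge-disjoint paths on expander graphs. \emph{SIAM J. Comput.} 23, 1994.
\item A. Buja, T. Hastie and R. Tibshirani. Linear smoothers and additive models. \emph{Ann. Statist.} 17, 1989.
\item H. Chen, L. Ding and R. Tuo. Kernel packet: an exact and scalable algorithm for Gaussian process regression with Mat\'ern correlations. \emph{JMLR} 23, 2022.
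\item M. Dalirrooyfard, T. D. Vuong and V. Vassilevska Williams. Graph pattern detection: hardness for all induced patterns and faster non-induced cycles. \emph{STOC}, 2019.
\item B. Dudek and P. Gawrychowski. Counting 4-patterns in permutations is equivalent to counting 4-cycles in graphs. \emph{ISAAC}, 2020.
\item E. Gilboa, Y. Saat\c ci and J. Cunningham. Scaling multidimensional Gaussian processes using projected additive approximations. \emph{ICML}, 2013.
\item J. Hartikainen and S. S\"arkk\"a. Kalman filtering and smoothing solutions to temporal Gaussian process regression models. \emph{MLSP}, 2010.
\item T. Hastie and R. Tibshirani. Bayesian backfitting. \emph{Statist. Sci.} 15, 2000.
\item M. Katzfuss. A multi-resolution approximation for massive spatial datasets. \emph{JASA} 112, 2017.
\item J. Kelner, L. Orecchia, A. Sidford and Z. A. Zhu. A simple, combinatorial algorithm for solving SDD systems in nearly-linear time. \emph{STOC}, 2013.
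\item N. Langren\'e, X. Warin and P. Gruet. Fast Gaussian process inference by exact Mat\'ern kernel decomposition. arXiv:2508.01864, 2025.
\item D. Leventhal and A. Lewis. Randomized methods for linear constraints: convergence rates and conditioning. \emph{Math. Oper. Res.} 35, 2010.
\item L. Mackey, M. Jordan, R. Chen, B. Farrell and J. Tropp. Matrix concentration inequalities via the method of exchangeable pairs. \emph{Ann. Probab.} 42, 2014.
\item C. Musco, P. Netrapalli, A. Sidford, S. Ubaru and D. Woodruff. Spectrum approximation beyond fast matrix multiplication: algorithms and hardness. \emph{ITCS}, 2018.
\item E. Prouhet. M\'emoire sur quelques relations entre les puissances des nombres. \emph{C. R. Acad. Sci. Paris} 33, 1851.
\item L. Zou, H. Chen and L. Ding. Representing additive Gaussian processes by sparse matrices. arXiv:2305.00324, 2023.
\item L. Zou and L. Ding. Kernel Multigrid: accelerate Back-fitting via sparse Gaussian process regression. arXiv:2403.13300, 2024.
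\end{list}}

\appendix

\section{Proof of the Lower Bound}

This appendix uses Lemma~\ref{lem:struct} and Proposition~\ref{prop:coarse}, which are proved independently in Appendix~\ref{app:coarse}.

\subsection{Moments and Packets}

\begin{proof}[Proof of Proposition~\ref{prop:moment}]
Choose $J\ge q$ with $\gamma J\ge c+1$. Let $\Lambda$ consist of $J+1$ distinct rationals in $[1,2]$. Proposition~\ref{prop:coarse} converts the given values into values of $L^U$, or of the diagonal of $V_1^U$, with error $O(n^{-c})$. By \eqref{eq:series}, these agree up to $O(n^{-c})$ with polynomials of degree $J$ in $\lambda$. The interpolation nodes do not depend on $n$, so interpolation recovers each coefficient with error $O(n^{-c})$.

The coefficient of $\lambda^q$ gives $\tr B^q$, or the diagonal of $B_1B^{q-1}B_1$. The last statement of Proposition~\ref{prop:coarse} supplies the difference from the required quantity.
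\end{proof}

We use the following consequence of the fundamental theorem of calculus. For smooth $\Phi$ on $\R^p$,
\begin{equation}\label{eq:diff}
\Bigl|\sum_{a\in\{0,1\}^p}(-1)^{|a|}\Phi(a)\Bigr|\le\sup_{[0,1]^p}|\partial_1\cdots\partial_p\Phi| .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:packet}]
The first claim follows by reindexing the sum. It lets us assume $2^rt\le1/4$ in the second. Then $t<t'$, whereas $t\oplus a\ge2^{-r}>t'$ for every $a\ne0$. Put $u=\eta(t'-t)$, which lies in $[2^{-r-2}\eta,\eta]$. We get
\[
\psi_d(t,t')=\sum_a(-1)^{|a|}f_d\bigl(\eta((t\oplus a)-t')\bigr)+f_d(u)-f_d(-u).
\]
The sum is $O(\eta^r)$ by \eqref{eq:affine} and \eqref{eq:diff}, because $f_d$ is smooth on $\R$. The remaining difference has exact order $\eta^{2s-1}$ by \eqref{eq:kink}.
\end{proof}

\subsection{The Filtering Property}

\begin{proof}[Proof of Proposition~\ref{prop:filter}]
With $i_{q+1}=i_1$, expand
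\begin{align*}
\tr K^q&=\sum_{i_1,\dots,i_q}\ \sum_{d_1,\dots,d_q}\ \prod_{p=1}^qk_{d_p}(x_{i_p,d_p}-x_{i_{p+1},d_p}),\\
z_v^\T K^{q-1}z_v&=\sum_{i_1,\dots,i_q}\ \sum_{d_1,\dots,d_{q-1}}k_1(x_v^*-x_{i_1,1})\,k_1(x_v^*-x_{i_q,1})\prod_{p=1}^{q-1}k_{d_p}(x_{i_p,d_p}-x_{i_{p+1},d_p}).
\end{align*}
Over all $v$ there are $O(n^{q+1})$ terms, each with at most $q+1$ factors. We take the alternating sum term by term. The \emph{active} classes are $0,\dots,q-1$ for $\Sigma$, and $0,\dots,q$ for $\Sigma_v$.

Each factor is a kernel evaluated at the difference of two arguments. Call it \emph{critical} for class $j$ if both arguments lie in the same slot and exactly one belongs to class $j$. A probe belongs to no class. Entries never leave their slots, so this notion does not depend on $\ba$.

\emph{Terms in which some active class $j$ has no critical factor.} Fix $a^{j'}$ for all $j'\ne j$. By \eqref{eq:affine}, the difference in each factor is affine in $a^j$, with linear coefficients $O(\eta)$. Its sign behaves as follows.
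\begin{itemize}
\item If neither argument is in class $j$, the difference is constant.
\item If one argument is in class $j$ and the other is outside its slot, the sign is constant.
\item Otherwise both arguments are in class $j$ and in the same slot. If their offsets share the first $r$ digits, the difference is constant. If they first differ at a digit $b\le r$, the sign depends only on $a_b^j$.
\end{itemize}
So there are $q+1$ bits of $a^j$ that determine all the signs. Once these bits are fixed, every factor is $f_d$ composed with an affine function of the other $r-q-1$ bits. By \eqref{eq:diff}, the alternating sum of the term is $O(\eta^{r-q-1})$. Since $n\le\eta^{-2}$, all such terms together contribute
\[
O(n^{q+1}\eta^{r-q-1})=O(\eta^{2s(q+1)}).
\]

\emph{Remaining terms of $\Sigma$.} The $q$ active classes lie in different layers, so a factor is critical for at most one of them. There are $q$ factors. Hence the $p$-th factor has both arguments in a slot $v_p$, and $v_1,\dots,v_q$ have distinct layers. The data point $i_p$ lies in the distinct slots $v_{p-1}$ and $v_p$, with indices taken cyclically. It is therefore an edge of the slot graph.

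Thus $i_1,\dots,i_q$ are the edges of a layered cycle $C$, and its two entries in each slot have different types. Each such cycle arises from $2q$ terms, one for each starting edge and direction. Every factor depends only on the class for which it is critical. So the alternating sum factors and equals $w(C)$.

\emph{Remaining terms of $\Sigma_v$.} The two factors containing the probe cannot be critical for classes $1,\dots,q-1$, because the probe lies in layer $0$. The other $q-1$ factors must therefore serve these classes, one each. Classes $0$ and $q$ must then be served by the two probe factors. It follows that $x_{i_1,1}$ and $x_{i_q,1}$ lie in $v$ and have different types. As before, $i_1,\dots,i_q$ form a layered cycle $C$, now through $v$. It arises from two terms, one for each direction, and each has alternating sum $w^*(C)$.
\end{proof}

\subsection{The Embedding Property}

We use a matrix Bernstein inequality for permutations.

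\begin{lemma}[Mackey et al., 2014, Corollary 10.3]\label{lem:bern}
Let $A_{ij}$, $1\le i,j\le n$, be symmetric $p\times p$ matrices with $\sum_{i,j}A_{ij}=0$ and $\|A_{ij}\|\le1$. Put $\sigma^2=\|\sum_{i,j}A_{ij}^2\|/n$. For a uniform permutation $\pi$ and $x\ge0$,
\[
\Pr\Bigl(\lambda_{\max}\Bigl(\sum_iA_{i\pi(i)}\Bigr)\ge x\Bigr)\le p\exp\Bigl(-\frac{x^2}{12\sigma^2+4\sqrt2\,x}\Bigr).
\]
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:embed}]
\emph{Step 1: expansion.} Let $A$ be the biadjacency matrix of $\Gamma$. Let $y_i\in\R^N$ be the indicator vector of the block containing rank $i$, minus $\one/N$. If $\pi$ sends the first rank of each point to its second rank, then $\pi$ is uniform and
\[
A-\tfrac{\Delta}{N}\one\one^\T=\sum_iy_iy_{\pi(i)}^\T .
\]
Apply Lemma~\ref{lem:bern} to
$A_{ij}=\left(\begin{smallmatrix}0&y_iy_j^\T\\y_jy_i^\T&0\end{smallmatrix}\right)$.
We have $\sum_iy_i=0$, $\|y_i\|\le1$ and $\sum_iy_iy_i^\T\preceq\Delta I$, so $\sigma^2\le\Delta$. The displayed matrix therefore has norm at most $\Delta^{2/3}$, except with probability $2N\exp(-\Delta^{1/3}/18)=o(1)$. On this event, the $j$-step transition probabilities of the random walk on $\Gamma$ satisfy
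\begin{equation}\label{eq:mix}
|p_j(u,v)-1/N|\le\Delta^{-j/3}
\end{equation}
whenever the sides of $u$ and $v$ match the parity of $j$.

A given edge has a parallel edge with probability at most $\Delta^2/n\le1/\Delta$. By Markov's inequality, with probability $1-o(1)$ at most a $\Delta^{-1/3}$ fraction of the edges have one. Fix a graph $\Gamma$ with both properties.

\emph{Step 2: short walks are induced paths.} Consider a random walk $Z_0,Z_1,\dots$ of fixed length, started uniformly on one side. It fails to be an induced path only if one of the following occurs.
\begin{itemize}
\item $Z_i=Z_j$ for some $j\ge i+2$. For each pair this has probability at most $1/N+\Delta^{-2/3}$.
\item $Z_i$ and $Z_j$ are adjacent for some $j\ge i+3$. One more step would then return to $Z_i$ with probability at least $1/\Delta$. For each pair the probability is thus at most $\Delta(1/N+\Delta^{-4/3})$.
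\item The walk uses an edge that has a parallel edge. Each step does so with probability at most $\Delta^{-1/3}$.
\end{itemize}
The total probability is $O(\Delta^{-1/3})$.

\emph{Step 3: routing.} Put $h=3\rho+18$ and $\ell=2h+1$. Since $N\le\Delta^{\rho/4+2}$, we have $\Delta^{-h/3}\le N^{-3}$. Map the vertices $u$ of $H$ to independent uniform blocks $\phi(u)$, on axis $1$ for even layers and on axis $2$ for odd layers.

For each edge $e=\{u,v\}$ independently, draw $Q=\lceil\sqrt N\log N\rceil$ walks of length $h$ from $\phi(u)$ and $Q$ walks of length $h+1$ from $\phi(v)$. If two walks from different batches end at the same block, take the first such pair in the order of their indices. Join them into a walk $P_e$ of length $\ell$. Sorting the endpoints does this for all edges in time $\Ot(m\sqrt N)$.

Condition on $\phi$. By \eqref{eq:mix}, the joint law of the $2Q$ endpoints is at most $(1+N^{-2})^{2Q}\le2$ times the law of independent uniform blocks. Under the uniform law, the first batch has at least $Q/2$ distinct endpoints with probability $1-o(1)$. The second batch then misses them with probability at most $e^{-Q^2/(2N)}$. So $P_e$ exists with probability $1-o(1)$.

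Under the uniform law, each block is the meeting point with probability at most $1/N$, by symmetry. Given all endpoints, the two selected walks are independent and each is conditioned only on its endpoint. Hence $P_e$ equals a prescribed sequence of edges from $\phi(u)$ to $\phi(v)$, with meeting block $b$, with probability at most
\[
\frac2N\cdot\frac{\Delta^{-h}}{p_h(\phi(u),b)}\cdot\frac{\Delta^{-h-1}}{p_{h+1}(\phi(v),b)}\le4N\Delta^{-\ell}.
\]
Now average over the image of one endpoint. Given the image of the other endpoint, the law of $P_e$ is at most $4$ times the law of a random walk started there.

\emph{Step 4: deleting conflicts.} Keep $e$ if $P_e$ exists and is an induced path, and if the following holds for every other edge $f$ for which $P_f$ exists.
\begin{itemize}
\item If $e$ and $f$ share an endpoint, their walks concatenate there to an induced path of length $2\ell$.
\item Otherwise, $P_e$ and $P_f$ have no common or adjacent vertices.
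\end{itemize}
Let $H'$ consist of the kept edges and their endpoints. Any two vertices in the union of the kept paths lie on one or two of these paths. So the conditions make this union an induced subdivision of $H'$.

There are $O(m^{1/\rho})=O(\Delta^{1/4})$ edges $f$ of the first kind. For each, the two walks are independent given the image of the common endpoint. Their concatenation has law at most $16$ times that of the walk in Step 2. These conflicts, and the failure of $P_e$ itself to be induced, have total probability $O(\Delta^{-1/12})$.

For $f$ of the second kind, $P_f$ is independent of $P_e$. Each of its vertices equals a given block with probability at most $4/N$, and only $O(\Delta)$ blocks are within distance one of $P_e$. These conflicts have total probability $O(m\Delta/N)=O(1/\Delta)$. Thus $e$ is kept with probability $1-o(1)$.

To test the conditions, list for each block the walks that visit it. For each $e$, scan the lists of the $O(\Delta)$ blocks near $P_e$, and stop at the first edge of the second kind. Test the edges of the first kind directly. This costs $O(\Delta^{5/4})$ per edge, and $O(n)$ in total.
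\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Let $a>\max\{e_T^{\rm LHD},3/2\}$. Let $H_0$ be a $q_0$-layered graph of size $m$, and fix $\rho$. We decide whether $H_0$ has a layered cycle in time $O(m^{a(1+12/\rho)})$. Since $q_0$, $\rho$ and $a$ are arbitrary, this proves the theorem.

\emph{Reducing degrees.} Put $b=\lceil m^{1/\rho}\rceil$. Replace every vertex by two $b$-ary trees with $\rho$ levels each, and join their roots by an edge. Attach the edges from the previous layer to the leaves of the first tree, at most $b$ to a leaf. Attach the edges to the next layer to the second tree in the same way. This is possible because $b^\rho\ge m$. Create only the roots and the nodes that are used, and make each level a layer. The resulting graph $H$ has $2\rho q_0$ layers, size $O(m)$ and degrees at most $b+1$. Its layered cycles correspond bijectively to those of $H_0$.

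\emph{The queries.} Draw a random LHD $X$ with the parameters \eqref{eq:param}, and apply Proposition~\ref{prop:embed}. The subdivided graph has $q=2\rho q_0\ell$ layers. Use its blocks as slots, with $\eta=1/N\in[n^{-1},n^{-1/2}]$ and with each slot starting at its first grid value. The offsets are $p/\Delta$ for $0\le p<\Delta$. Give every entry in a slot the type $p\bmod2$. Because the subdivision is induced, this is a slot system, and its slot graph is the subdivision.

For large $m$ we have $\Delta>2^r$. Flipping any of the first $r$ digits then permutes the offsets of each type. Given the blocks in which the points lie, the orders within blocks are independent and uniform. The slots were chosen without looking at these orders. Therefore \emph{each $X(\ba)$ is a uniformly random LHD}. Every probe is a grid value, so it occurs in the first column of each $X(\ba)$.

Put $c=2s(q+1)+1$ and choose $0<\gamma<\min\{a-3/2,1/2\}$. Lemma~\ref{lem:struct}(c) with $M=\lceil n^{1/2+\gamma}\rceil$ gives $\|B\|=O(n^{-2\gamma})$ for every design. Run the assumed algorithm with accuracy $n^{-c}$ on every $X(\ba)$ and every $\lambda\in\Lambda$, and apply Proposition~\ref{prop:moment}. There are $O(1)$ calls, so all of them succeed with probability $1-o(1)$. The total time is $O(n^a)$.

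By Proposition~\ref{prop:filter}, we obtain the number
\[
\Theta=\sum_Cw(C)\quad(T=\mathrm{lik}),\qquad\text{or}\qquad\Theta=\sum_Cw^*(C)\quad(T=\mathrm{var}),
\]
with error $O(\eta^{2s(q+1)})$. Report a cycle if the estimate exceeds $\eta^{(2s-1/2)(q+1)}$ in absolute value.

\emph{Correctness.} If $H_0$ has no layered cycle, neither does the slot graph. Then $\Theta=0$, and a cycle is reported with probability $o(1)$.

Suppose $H_0$ has a layered cycle. The corresponding cycle of $H$ has a constant number of edges. With probability $1-o(1)$ they are all kept, and they give a layered cycle $C_0$ of the slot graph. Condition on the blocks and on such an embedding. We write $w$ for whichever weight is in use.

In each slot of $C_0$, its two entries receive a uniform pair of distinct offsets. With probability bounded below by a positive constant, they have different types and the corresponding factors of $w(C_0)$ satisfy Lemma~\ref{lem:packet}. Different slots are independent. So with probability bounded below by a positive constant,
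\[
|w(C_0)|=\Omega\bigl(\eta^{(2s-1)(q+1)}\bigr).
\]

It remains to exclude cancellation between cycles. Draw independent uniform signs $\epsilon_v$ for the slots. Where $\epsilon_v=-1$, flip the first digit of every offset of type $0$ in $v$. This preserves the conditional law of the design. By Lemma~\ref{lem:packet}, it changes $\Theta$ into
\[
\Theta(\epsilon)=\sum_Cw(C)\prod_{v\in C}\epsilon_v .
\]
Fix the signs outside $C_0$. Every other layered cycle misses a vertex of $C_0$. So the average of $\Theta(\epsilon)\prod_{v\in C_0}\epsilon_v$ over the $2^q$ remaining choices is $w(C_0)$. At least one choice therefore has $|\Theta(\epsilon)|\ge|w(C_0)|$.

It follows that a cycle is reported with probability at least $p_0-o(1)$, for a constant $p_0>0$. A constant number of independent repetitions decides the problem with probability at least $2/3$.
\end{proof}

\section{Proofs for the Coarse Correction}\label{app:coarse}

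\begin{proof}[Proof of Lemma~\ref{lem:struct}]
Drop the index $d$, and call the components of $\R\setminus U$ cells. By the Markov property, the conditional covariance of $\G(x)$ and $\G(x')$ vanishes unless $x$ and $x'$ lie in the same cell. In that case it equals
\[
k(x-x')-\varphi(x)^\T\varphi(x').
\]
Here $\varphi(x)$ is the covariance of $\G(x)$ with the whitened vector of states at the finite ends of the cell. Whitening is possible because the spectral density is positive. The vector $\varphi(x)$ has at most $2s$ entries, satisfies $\|\varphi(x)\|^2\le k(0)$, and is computed in constant time.

(a) For $x\ge x'$, the function $k(x-x')=p(x-x')e^{-\omega x}e^{\omega x'}$ is a sum of $s$ products of a function of $x$ and a function of $x'$. These functions are bounded on $[0,1]$. So within a cell, the conditional covariance for $x\ge x'$ is an inner product of bounded vectors in $\R^{3s}$.

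Sort the points of each cell and halve the list recursively. This partitions the off-diagonal entries of its block into rectangles, each on one side of the diagonal. Each index occurs in $O(\log n)$ rectangles. Give each rectangle $3s$ columns of $E$ and the matching rows of $F$. Give each diagonal entry one column and one row.

(b) Row $i$ of $G$ is the conditional covariance of $\G(x_i)$ with the whitened innovation of the state at the new point. Its squared norm is at most $k(0)$. It vanishes outside the cell of the new point, and inside that cell it is computed in constant time.

(c) Let $U$ contain the multiples of $1/M$ in $[0,1]$ and every $\lceil n/M\rceil$-th order statistic. Each cell then contains fewer than $\lceil n/M\rceil$ data values. For $u\in U$,
\begin{equation}\label{eq:var}
\operatorname{Var}(\G(x)\mid\text{states on }U)\le\operatorname{Var}(\G(x)-\G(u))=O(|x-u|).
\end{equation}
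So the diagonal entries are $O(1/M)$, and the others are too by Cauchy--Schwarz. Row sums bound the norm.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:solve}]
The matrix $A=I+\lambda B$ satisfies $A\succeq I$ and $A_{ii}\le\kappa:=1+2\sum_dk_d(0)$. Start from $w=0$. Repeatedly draw a uniform index $i$ and add $(y-Aw)_i/A_{ii}$ to $w_i$. If the vectors $F_dw$ are stored, Lemma~\ref{lem:struct}(a) lets us perform a step and update them in time $O(\log n)$.

Let $z=w-A^{-1}y$. A step decreases $z^\T Az$ by $(Az)_i^2/A_{ii}$. The expected decrease is at least $\|Az\|^2/(\kappa n)\ge z^\T Az/(\kappa n)$. Initially $z^\T Az\le\|y\|^2$. After $\lceil3\kappa n\log(1/\varepsilon)\rceil$ steps we have $\mathbb E\|z\|^2\le\varepsilon^3\|y\|^2$. Markov's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:coarse}]
Consider one step, in which $B'+GG^\T$ is replaced by $B'$. The determinant lemma gives
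\[
\log\det(I+\lambda B'+\lambda GG^\T)=\log\det(I+\lambda B')+\log\det S .
\]
The old model is the new model with $G\zeta$ added to component $e$, where $\zeta\sim N(0,I_s)$ is independent of everything else. In it, $\operatorname{Cov}(\zeta\mid Y)=S^{-1}$. Given $Y$ and $\zeta$, component $d$ has the new posterior covariance and the mean
\[
\lambda B_d'(I+\lambda B')^{-1}Y+R_d\zeta .
\]
By the law of total covariance, the old posterior covariance exceeds the new one by $R_dS^{-1}R_d^\T$. Summing over the steps shows that the procedure is correct when $W$ is exact.

We have $\|G\|=O(\sqrt n)$, $\|B_d'\|=O(n)$ and $S\succeq I$. So errors in $W$ are magnified by at most a fixed power of $n$. It suffices to apply Lemma~\ref{lem:solve} with accuracy $\varepsilon n^{-C}$ for a large constant $C$, and to take a union bound. Each of the $M$ steps costs $\Ot(n\log(1/\varepsilon))$.

For the last statement, collecting the matrices $G$ gives $K_d-B_d=G_dG_d^\T$, where $G_d$ has at most $sM$ columns. For any fixed indices $d_1,\dots,d_p$,
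\[
K_{d_1}\cdots K_{d_p}-B_{d_1}\cdots B_{d_p}=\sum_{j=1}^p\bigl(K_{d_1}\cdots K_{d_{j-1}}G_{d_j}\bigr)\bigl(B_{d_p}\cdots B_{d_{j+1}}G_{d_j}\bigr)^\T .
\]
Each bracket takes $O(M)$ matrix-vector products, and each product costs $O(n\log n)$ by Lemma~\ref{lem:struct}(a). The diagonal then costs $O(Mn)$. Both required differences are sums of a constant number of such expressions.
\end{proof}

\section{Proofs of the Upper Bounds and the Equivalence}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
(a) Apply Lemma~\ref{lem:solve} with empty inducing sets and accuracy $\varepsilon/(Cn)$, for a large constant $C$. Then multiply by $\lambda K_d$, whose norm is $O(n)$.

(b) Let $U_d$ contain every value in column $d$. Then $B=0$, so $L^U=0$ and $V_d^U=0$. Apply Proposition~\ref{prop:coarse} with accuracy $\varepsilon/n$.

(c) Put $J=2c+2$, $\gamma=1/(J+2)\le1/6$ and $M=\lceil n^{1-\gamma}\rceil$. By Lemma~\ref{lem:struct}(c), the rows of $B$ have $O(n^\gamma)$ nonzero entries and $\|B\|=O(n^{-2/3})$. The remainders in \eqref{eq:series} are $o(n^{-c})$. The remaining terms are products of at most $J+1$ sparse matrices. Multiplying them directly costs $O(n^{1+\gamma(J+1)})=O(n^{2-\gamma})$. The coarse correction costs $\Ot(n^{2-\gamma})$.
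\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:equiv}]
Throughout, we repeat calls to an assumed algorithm $O(\log n)$ times and take medians, so that all calls are correct with probability $1-o(1)$.

\emph{Upper bounds.} Fix $c$ and a small $\gamma>0$. Use Lemma~\ref{lem:struct}(c) with $M=\lceil n^{1/2+\gamma}\rceil$. The coarse correction costs $\Ot(n^{3/2+\gamma})$. Since $\|B\|=O(n^{-2\gamma})$, a constant number of terms of \eqref{eq:series} suffices.

Substitute $B_d=E_dF_d$. We then need the traces, or the diagonals, of $O(1)$ matrix products. Each has $O(1)$ factors, and each factor has $O(n\log n)$ nonzero entries of size $O(1)$. Rounding these entries to $C\log n$ binary digits changes the results by $o(n^{-c})$ if $C$ is large. Each rounded factor is a linear combination of $O(\log n)$ matrices with entries in $\{0,1\}$. By multilinearity, it suffices to treat $(\log n)^{O(1)}$ products of such matrices.

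Regard the factors of one product as the biadjacency matrices of a layered graph, inserting an identity factor if there are fewer than three. The graph has size $O(n\log n)$. The trace counts its layered cycles, and the diagonal counts those through each vertex of layer $0$. Letting $\gamma\to0$ proves both upper bounds.

\emph{Lower bounds.} Let $H$ be a $q$-layered graph of size $m$. We may assume that $q$ is even, by subdividing all edges between two consecutive layers if necessary. Number the vertices from $1$. Put $\eta=m^{-3}$, and give vertex $v$ the slot $[v\eta,(v+1)\eta)$ on the axis of its layer.

For each edge from layer $j$ to layer $j+1$, create one data point. Its entry in layer $j$ has type $0$ and offset $0$. Its entry in layer $j+1$ has type $1$ and offset $t^*$. Its other coordinates are $0$. For the task $\mathrm{var}$, make two changes: give the entries of type $1$ in layer $0$ the offset $0$, and add an untyped point $(x_v^*,0,\dots,0)$ for each probe. Finally, add copies of the origin until $n=m$.

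The slot graph is $H$. All layered cycles have the same weight, which is computable in constant time. By Lemma~\ref{lem:packet}, its absolute value is $\Omega(\eta^{(2s-1)(q+1)})$.

Every entry of every $X(\ba)$ lies in $[0,2m^{-2}]$. With $U_d=\{0\}$, inequality \eqref{eq:var} gives $\|B\|\le\tr B=O(1/n)$. Apply Proposition~\ref{prop:moment} with $c=6s(q+1)$. Using $O(1)$ calls to the inference algorithm and $\Ot(n)$ further operations, we obtain $\Sigma$, or all the $\Sigma_v$, with error $O(\eta^{2s(q+1)})$. By Proposition~\ref{prop:filter}, dividing by $2qw(C)$, or by $2w^*(C)$, gives the required counts with error $o(1)$. Rounding by binary search gives them exactly.
\end{proof}

\end{document}
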